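# Convex piecewise linear optimization with known ridges in sublinearly many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conn and Mongeau showed that a continuous piecewise linear function without degenerate points decomposes into functions having a single ridge, and they based their algorithm on knowledge of the ridges. We show that, for convex functions, this knowledge brings the number of evaluations below the dimension.

Let $f$ be a convex decomposable function of $n$ variables, with $m$ known ridges and unknown coefficients. Suppose that $f$ is $L$-Lipschitz, and that a known ball of radius $R$ contains a minimizer and meets every ridge. For every $\eta>0$, a randomized algorithm minimizes $f$ to within $\epsilon$ using $O(n^{2/3}((m+n)LR/\epsilon)^\eta)$ evaluations of $f$ and its gradient. When $m$ and $LR/\epsilon$ are polynomial in $n$, this is $n^{2/3+o(1)}$, whereas the cutting-plane bound is of order $n\log n$. In the same regime, $\Omega((n/\log n)^{1/3})$ evaluations are necessary.

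As an application, a minimum $s$–$t$ cut in a directed graph with polynomially bounded integer capacities can be found with $n^{5/3+o(1)}$ cut queries. The bounds count evaluations only; no bound on running time is claimed.

**Key words:** Piecewise linear optimization, decomposition, oracle complexity, randomized smoothing, exact penalty function, cut queries.

## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n}\ f(x)\equiv c_0+c^Tx+\sum_{i=1}^m w_i\,|a_i^Tx-b_i|,\qquad w_i\ge 0. \tag{1}$$

The distinct hyperplanes $a_i^Tx=b_i$, called *ridges*, are known. The coefficients $c_0,c,w$ are unknown. Some weights may vanish, so a list containing the true ridges is enough. The ridges divide $\mathbb R^n$ into open *cells*. An *evaluation* returns the value and gradient of $f$ at a chosen point of any cell; equivalently, it returns the affine piece of $f$ on that cell.

We call the functions (1) *convex decomposable*. By the decomposition theorem of Conn and Mongeau [6, Section 3.1], they include every convex piecewise linear function whose active ridges have linearly independent gradients at each point. They also include the $l_1$ exact penalty function of any linear program.

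For an example, take a directed graph with unknown capacities $w_{ij}$ and let

$$f(x)=\sum_{i,j}w_{ij}\max(0,x_i-x_j),\qquad x_s=1,\ x_t=0. \tag{2}$$

The ridges $x_i=x_j$ are known although the graph is not. The minimum of $f$ is the capacity of a minimum $s$–$t$ cut.

There are two direct approaches to (1). One can determine the weights, but an evaluation supplies only $n+1$ linear equations. Or one can ignore the ridges and use a cutting-plane method, which takes $O(n\log(LR/\epsilon))$ evaluations and is optimal for general convex functions [14]. Once $m\ge n^2$, neither approach gives a bound below $n$. Our main result does.

**Theorem 1 (Sublinear Minimization)** *Let $\eta>0$ and $0<\epsilon\le LR$. Suppose that the function (1) is $L$-Lipschitz, and that a given Euclidean ball of radius $R$ contains a minimizer of $f$ and meets every ridge. There is a randomized algorithm which, given the ridges, the ball, $L$ and $\epsilon$, makes at most*

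$$C_\eta\, n^{2/3}\left(\frac{(m+n)LR}{\epsilon}\right)^{\eta}$$

*evaluations and, with probability at least $2/3$, returns $x$ with $f(x)\le\min f+\epsilon$. The constant $C_\eta$ depends only on $\eta$.*

Thus, with polynomially many ridges, any inverse polynomial accuracy is reached before the observed gradients can span $\mathbb R^n$.

Conn and Mongeau note that they assume more information than a bundle method does, and in their conclusions they ask for a comparison of the two approaches. Theorem 1 gives one for convex functions. The dimension barrier for general convex functions disappears when the ridges are known and the function is decomposable. Known ridges alone do not suffice, by a lower bound of Chakrabarty, Lee, Sidford and Wong [5] recalled in Section 5.

To our knowledge, no earlier method solves (1) to inverse polynomial accuracy with $o(n)$ evaluations. Cutting-plane methods for exact minimization, such as those of Jiang [11] and of Ene and Nguyen [9], have bounds at least linear in $n$. Even for least squares, order $n$ gradient evaluations are necessary [1]. Interior point methods take about $\sqrt n$ iterations [13], but they read the coefficients. Randomized smoothing [3, 7, 8] reduces the number of parallel rounds of evaluations, with polynomial dependence on $1/\epsilon$.

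The closest result in spirit is that of Jambulapati et al. [10]. They approximate an unknown nonnegative combination of known positive semidefinite matrices from few matrix–vector products. In (1), the analogue of that matrix changes whenever the iterate moves.

Several of our tools are borrowed. We pass to a Bayesian problem by the minimax theorem and compare error with information gained, following Russo and Van Roy [17] and Bubeck, Dekel, Koren and Peres [2]. We also use Gaussian smoothing [8] and the dyadic argument of the Rademacher–Menshov inequality. The exponent $2/3$ appears in acceleration with a ball oracle [4], although our method has no momentum.

The new ingredient is a convex merit function in which the point and the smoothing matrix are optimized together. Its optimality condition ties the curvature of the estimated function to the uncertainty about the minimizer. From this we show that every sample either corrects the estimated weights or lowers the merit function, by a relative amount of roughly $n^{-2/3}$.

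Section 2 fixes the terminology, and Section 3 proves Theorem 1. Section 4 treats constraints and minimum cuts. Section 5 gives lower bounds, and Section 6 concludes.

## 2 Terminology

Translate and scale so that $L=R=1$, the ball is centered at the origin, and $\|a_i\|=1$. After one evaluation we may also assume that $f(0)=0$. Then $|b_i|,w_i,\|c\|\le1$ and $|c_0|\le m$.

Fix an integer $q\ge\max(2000,500/\eta)$ and set

$$P=\max\{P_0,\ (m+n+1)/\epsilon\},\qquad \Gamma=P^{20/q}\le P^{1/100}.$$

We write $A\lesssim B$ for $A\le C(\log P)^CB$, where $C$ depends only on $q$. We write $A\asymp B$ when the ratio lies between two positive constants depending only on $q$. The constant $P_0=P_0(q)$ is large enough that each of the finitely many factors hidden below is at most $\Gamma^{1/10}$.

For a matrix, $\|H\|$ is the operator norm, and $\|H\|_3=(\operatorname{tr}H^3)^{1/3}$ when $H\succeq0$. For a random variable, $\|U\|_{L^2}=(\mathbb E U^2)^{1/2}$ and $U^+=\max(0,U)$.

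**Homogeneous coordinates.** Write $X=(1,x)\in\mathbb R^{n+1}$, numbering the first coordinate $0$. Let the vectors $\alpha_j$ be the $m$ vectors $(-b_i,a_i)$ together with the $n+1$ coordinate vectors. There are at most $P$ of them.

We add the known function $P^{-3}\sum_j|\alpha_j^TX|$ to $f$. This raises the minimum by at most $2P^{-2}$. The result is the restriction to $X_0=1$ of

$$h(Y)=\bar c^{\,T}Y+\sum_jw_j|\alpha_j^TY|,\qquad P^{-3}\le w_j\le2,$$

where $\bar c=(c_0,c)$ and $w$ now denotes the modified weights.

An *instance* is such a function, together with a fixed minimizer $X^*$ on $X_0=1$ and the value $f^*=h(X^*)$. Comparing $X^*$ with a minimizer of the original function in the unit ball gives $\|X^*\|_1\le\sum_j|\alpha_j^TX^*|\le2P$.

The vector $\bar c$ is the average of the affine pieces of $f$ on two opposite unbounded cells, so two evaluations determine it. After that, $\nabla h(Y)$ costs one evaluation for almost every $Y$. If $Y_0>0$, it is read from the piece at $Y/Y_0$. If $Y_0<0$, we use $\nabla h(Y)=2\bar c-\nabla h(-Y)$.

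**The smoothing kernel.** Let $z$ be standard normal, with density $\phi$, and let $p_k=(1-2^{-q})2^{-qk}$ for $k\ge0$. Define

$$\psi(u)=\sum_kp_k\,\mathbb E|u+2^kz|,\qquad \chi(u)=\psi(u)-u\psi'(u),$$

$$g(u,z)=\sum_kp_k\operatorname{sign}(u+2^kz)-\psi'(u),\qquad \chi_1(u)=\mathbb E[z\,g(u,z)].$$

**Lemma 1** *These functions have the following properties.*

(a) *$\psi''(u)\asymp(1+|u|)^{-q-1}$, and $\chi(u)\asymp\psi(u)-|u|\asymp(1+|u|)^{1-q}$.*

(b) *$\mathbb E\,g(u,z)=0$, and $|g(u,z)|\lesssim(1+|z|)^q\chi(u)/(1+|u|)$.*

(c) *$0\le\chi_1\le\chi\le\Gamma\chi_1+C\Gamma^{1-q}$.*

**Proof:** We have $\psi''(u)=2\sum_kp_k2^{-k}\phi(2^{-k}u)$. Up to a constant, this sum is its term with $2^k\asymp1+|u|$. The rest of (a) follows from

$$\chi(u)=\int_{|u|}^\infty y\,\psi''(y)\,dy,\qquad \psi(u)-|u|=\int_{|u|}^\infty(y-|u|)\,\psi''(y)\,dy.$$

The first part of (b) follows by differentiating $\psi$. The sign of $u+2^kz$ can differ from that of $u$ only when $2^k|z|\ge|u|$. These indices have total weight at most $C(1+|z|)^q(1+|u|)^{-q}$. Together with its expectation, this estimate gives the second part.

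Finally, $\chi_1=2\sum_kp_k\phi(2^{-k}u)$ and $\chi=2\sum_kp_k2^k\phi(2^{-k}u)$. Splitting the second sum at $2^k=\Gamma$ proves (c). □

**Frames and samples.** A *frame* is a pair $\xi=(X,S)$, where $X_0=1$ and $S$ is positive definite. For a frame, put

$$\sigma_j=\|S^{-1/2}\alpha_j\|,\quad A_j=S^{-1/2}\alpha_j/\sigma_j,\quad u_j=\alpha_j^TX/\sigma_j,\quad \kappa_j=\sigma_j\chi(u_j).$$

We call $\kappa_j$ the *activity* of ridge $j$. It is a graded version of membership in the active set. The smoothed function and its gradient in $X$ are

$$F(\xi)=\bar c^{\,T}X+\sum_jw_j\sigma_j\psi(u_j),\qquad \bar g=\bar c+\sum_jw_j\psi'(u_j)\alpha_j.$$

The definition of $\chi$ and Lemma 1(a) give

$$F=\bar g^TX+\sum_jw_j\kappa_j,\qquad \sum_jw_j\kappa_j\asymp F-h(X)\le F-f^*. \tag{3}$$

For a standard normal vector $\gamma\in\mathbb R^{n+1}$, define

$$G=\sum_kp_k\nabla h(X+2^kS^{-1/2}\gamma)=\bar g+\sum_jw_jg_j\alpha_j,\qquad g_j=g(u_j,A_j^T\gamma). \tag{4}$$

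Since $h$ is convex and positively homogeneous,

$$G^TX^*\le f^*. \tag{5}$$

To *take a sample* is to draw $\gamma$ and evaluate the first $O(\log P)$ gradients in (4). All answers are rounded to a grid of mesh $P^{-25}$. A sample determines $G$ to within $P^{-20}$.

## 3 Convex Decomposable Optimization

Until the end of Section 3.6, the instance is drawn from a known distribution with finite support. The *posterior* is this distribution conditioned on the information received so far. The posterior mean of $w_j$ is denoted by $\hat w_j$.

### 3.1 The Merit Function

The algorithm works at a *level* $v$, with $P^{-3}\le v\le P^3$. Set

$$T=\Gamma^3n^{2/3},\qquad \tau=v/T,\qquad \lambda=\tau^3/v^2,\qquad \delta=P^{-30}.$$

Note that $\tau\ge P^{-4}$. The cost of a frame for an instance is

$$J(\xi)=F(\xi)-f^*+\lambda\left(X^{*T}SX^*+\delta^2\operatorname{tr}S\right)\ \ge\ h(X)-f^*\ \ge\ 0.$$

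The *merit function* $\Phi(\xi)$ is the posterior mean of $J(\xi)$, and $V=\min\Phi$. The term multiplied by $\lambda$ penalizes smoothing that is too narrow in a direction where $X^*$ may be large.

The function $\sigma_j^{-2}=\min\{y^TSy:\alpha_j^Ty=1\}$ is concave in $S$, so $\sigma_j$ is convex in $S$. The function $(r,\sigma)\mapsto\sigma\psi(r/\sigma)$ is convex, and its derivative in $\sigma$ is $\chi(r/\sigma)>0$. Hence $\Phi$ is convex in $(X,S)$.

The weights added in Section 2 ensure that

$$J(\xi)+1\ \ge\ P^{-3}\sum_j\sigma_j\psi(u_j)\ \ge\ \tfrac14P^{-3}\sum_j\left(|\alpha_j^TX|+\sigma_j\right). \tag{6}$$

Thus $X$ and $S^{-1}$ are bounded on sublevel sets of $\Phi$. The trace term bounds $S$, so the minimum is attained.

For a fixed frame and level, $\Phi(\xi)$ is a martingale as information arrives. Therefore $V$ is a nonnegative supermartingale while the level is fixed.

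### 3.2 Optimality Conditions

Let $\xi$ minimize $\Phi$. With expectations taken under the posterior, put

$$Z=S^{1/2}X^*,\qquad K=\mathbb E\,ZZ^T,\qquad H=\sum_j\hat w_j\kappa_jA_jA_j^T.$$

**Proposition 1 (Optimality Conditions)** *There is a matrix $E\succeq0$ with $\operatorname{tr}E\le P^{-10}$ such that*

$$H=2\lambda K+E. \tag{7}$$

*Moreover,*

$$\mathbb E[\bar g^TX-f^*]=V-\tfrac32\operatorname{tr}H. \tag{8}$$

**Proof:** Setting the derivative in $S$ to zero gives (7) with $E=2\lambda\delta^2S$. To bound $E$, compare $\xi$ with the frame in which $S^{-1}$ is replaced by $S^{-1}+\delta I$. Each $\sigma_j$ grows by at most $\sqrt{2\delta}$, and $X^{*T}SX^*$ does not grow. Optimality gives

$$\lambda\delta^2\operatorname{tr}S\le CP\sqrt\delta+\lambda(n+1)\delta,$$

which suffices. By (7), the term of $\Phi$ involving $\lambda$ equals $\frac12\operatorname{tr}H$. Now (8) follows from (3). □

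Suppose that a sample is taken at $\xi$. Let $\mathbb E'$ denote expectation under the new posterior. Let $\hat w',\Phi',H',K'$ be the updated quantities, still computed in the frame $\xi$, and let $\bar g'=\mathbb E'\bar g$. The *progress* of the sample is

$$\Delta=D+Q,\qquad D=\Phi'(\xi)-\min\Phi',\qquad Q=\sum_j\kappa_j\left(\sqrt{\hat w_j'}-\sqrt{\hat w_j}\right)^2.$$

Since $\hat w_j'\le2\hat w_j+2(\sqrt{\hat w_j'}-\sqrt{\hat w_j})^2$, we have

$$\operatorname{tr}(UH')\le2\operatorname{tr}(UH)+2Q\qquad\text{whenever }0\preceq U\preceq I. \tag{9}$$

If the progress is small, then the old frame nearly satisfies the new optimality conditions.

**Lemma 2** (a) *If $\|S^{1/2}y\|\le\frac12$ and $|y_0|\le\frac12$, then*

$$|\bar g'^T(y-y_0X)|\lesssim D+\|H'\|\,\|S^{1/2}y\|^2+y_0^2\operatorname{tr}H'.$$

(b) *If $0\preceq U\preceq I$, then $\lambda\operatorname{tr}(UK')\lesssim\Delta+\operatorname{tr}(UH)$.*

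**Proof:** No change of frame lowers $\Phi'$ by more than $D$.

For (a), move $X$ to $X\pm(y-y_0X)$, which preserves $X_0=1$. This changes $u_j$ by $\pm(A_j^TS^{1/2}y-y_0u_j)$, an amount at most $(1+|u_j|)/2$. Throughout the move, $\psi''\lesssim\chi(u_j)/(1+|u_j|)^2$. The second-order remainder in $\Phi'$ is therefore

$$\lesssim\sum_j\hat w_j'\kappa_j\left((A_j^TS^{1/2}y)^2+y_0^2\right).$$

Choosing the better sign proves (a).

For (b), replace $S$ by $S^{1/2}(I+U)^{-1}S^{1/2}$. Since $I-(I+U)^{-1}\succeq U/2$, the term involving $\lambda$ falls by at least $\frac12\lambda\operatorname{tr}(UK')$. Each $\sigma_j$ is multiplied by $(1+A_j^TUA_j)^{1/2}\le\sqrt2$. By Lemma 1(a), the other terms rise by $\lesssim\operatorname{tr}(UH')$. Apply (9). □

### 3.3 The Algorithm

We describe the algorithm with a referee who knows the instance and answers the test in Step 2. The actual algorithm has no referee and always assumes that the answer is no. The two runs agree until the first answer yes, which we count as a failure. The actual algorithm stops if its posterior ever has empty support.

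**Minimization Algorithm**

**Step 1:** Evaluate $\bar c$, update the posterior, and set $v\leftarrow P^3$.

**Step 2:** Compute a minimizer $\xi$ of $\Phi$. If the event $J(\xi)>\Gamma v$ has positive posterior probability, ask whether it holds. If it does, stop with failure. If it does not, condition on this answer and repeat Step 2.

**Step 3:** If $V\le v/2$, set $v\leftarrow v/2$; then return $x$ if $v<P^{-3}$, and otherwise go to Step 2.

**Step 4:** If $N=\lceil\Gamma^{21}T\rceil$ samples have been taken at this level, stop with failure. Otherwise take a sample at $\xi$, update the posterior, and go to Step 2.

Step 2 terminates because the support is finite. Whenever a sample is taken,

$$V>v/2,\qquad\text{and}\qquad J(\xi)\le\Gamma v\ \text{ for every instance in the posterior.} \tag{10}$$

Each level begins with $V\le v$. At the first level, take $x=0$ and $S=(3P)^{-2}I$, which gives $J\le CP^2+\lambda\le P^3$. At later levels the claim follows from Step 3, because lowering $\lambda$ lowers $V$.

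### 3.4 The Total Progress at One Level

Fix a level and condition on the history at its start. Let $\mathcal F_t$ be the information available after $t$ samples and the tests that follow them. Once the level has ended, or the run has failed, $\mathcal F_t$ stays constant. Let $\Phi_t$, $V_t$ and $\xi_t$ be the corresponding merit function, minimum and minimizer. Let $\Delta_t$ be the progress of the sample taken at $\xi_t$, or zero if none is taken.

**Proposition 2** $\displaystyle\mathbb E\sum_{t<N}\Delta_t\lesssim v.$

The difficulty is that the frame may keep moving to ridges about which nothing has been learned. The next lemma charges every increase of activity to the merit function.

Let $\mathcal B_j(\tilde\xi,\xi)\ge0$ be the value at $\tilde\xi$ of the convex function $(X,S)\mapsto\sigma_j\psi(u_j)$, minus the value of its linearization at $\xi$.

**Lemma 3** *For any two frames and any $0<\theta\le1$,*

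$$\kappa_j\le e^{2\theta}\tilde\kappa_j+C\theta^{-2}\mathcal B_j(\tilde\xi,\xi).$$

**Proof:** Drop the index $j$, and let $\beta=\tilde\sigma/\sigma$. Concavity of $\sigma^{-2}$ gives $\langle\nabla\sigma,\tilde S-S\rangle\le\frac12\sigma(1-\beta^{-2})$. Consequently,

$$\mathcal B\ \ge\ \tilde\sigma\left[\psi(\tilde u)-\psi(u)-\psi'(u)(\tilde u-u)\right]+\kappa\,\frac{(\beta-1)^2(2\beta+1)}{2\beta^2}.$$

If $\beta<e^{-\theta}$, the second term is at least a constant times $\theta^2\kappa$.

If $\beta\ge e^{-\theta}$ and $\chi(\tilde u)\ge e^{-\theta}\chi(u)$, then $\kappa\le e^{2\theta}\tilde\kappa$.

In the remaining case, $\beta\ge e^{-\theta}$ and $\chi(\tilde u)<e^{-\theta}\chi(u)$. Since $\chi'=-u\psi''$, Lemma 1 gives $|(\log\chi)'|\le C/(1+|u|)$. Thus $|\tilde u-u|\ge\theta(1+|u|)/C'$ for some constant $C'\ge2$. Within that distance of $u$ we have $\psi''\asymp\chi(u)/(1+|u|)^2$. So the first term is at least a constant times $\theta^2\kappa$. □

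**Proof of Proposition 2:** The expected sum of the terms $D$ is at most $\mathbb EV_0\le v$, because $\mathbb ED_t\le\mathbb E[V_t-V_{t+1}]$. It remains to treat the terms $Q$.

Write $\kappa_j^*(t)=\max_{s\le t}\kappa_j(s)$. We first show that

$$\mathbb E\sum_jw_j\kappa_j^*(N)\lesssim v. \tag{11}$$

The gradient of $\Phi_t$ vanishes at $\xi_t$, and all terms of $\Phi_t$ other than the $\hat w_j\sigma_j\psi(u_j)$ are affine. For $s<t$, it follows that

$$\mathbb E\sum_jw_j\mathcal B_j(\xi_s,\xi_t)=\mathbb E[\Phi_t(\xi_s)-V_t]=\mathbb E[V_s-V_t]. \tag{12}$$

For $t\ge1$, let $t^-$ be obtained by deleting the lowest nonzero binary digit of $t$. Every $t\le N$ reaches $0$ after at most $\ell=1+\log_2N$ such deletions. Iterating Lemma 3 with $\theta=1/\ell$ gives

$$\kappa_j^*(N)\lesssim\kappa_j(0)+\sum_{t=1}^N\mathcal B_j(\xi_{t^-},\xi_t).$$

The intervals $(t^-,t]$ have at most $\ell$ different lengths, and those of equal length are disjoint. Hence $\sum_t\mathbb E[V_{t^-}-V_t]\le\ell v$. Together with (12), and with (3) for $\kappa_j(0)$, this proves (11).

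Now define

$$\mathcal E_j(t)=\mathbb E[w_j\log w_j\mid\mathcal F_t]-\hat w_j(t)\log\hat w_j(t).$$

This is a supermartingale. Since $P^{-3}\le w_j\le2$, it satisfies $0\le\mathcal E_j(t)\lesssim\hat w_j(t)$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ shows that a sample decreases $\mathcal E_j$, in conditional expectation, by at least the conditional mean of $(\sqrt{\hat w_j'}-\sqrt{\hat w_j})^2$. Summing by parts, with $\kappa_j^*(-1)=0$, we obtain

$$\begin{aligned}
\mathbb E\sum_tQ_t&\le\mathbb E\sum_{j,t}\kappa_j^*(t)\left(\mathcal E_j(t)-\mathcal E_j(t+1)\right)\\
&\le\mathbb E\sum_{j,t}\left(\kappa_j^*(t)-\kappa_j^*(t-1)\right)\mathcal E_j(t)\ \lesssim\ \mathbb E\sum_jw_j\kappa_j^*(N).
\end{aligned}$$

Apply (11). □

### 3.5 The Progress of One Sample

**Proposition 3** *If $\xi$ minimizes $\Phi$ and (10) holds, then $\mathbb E\Delta\ge\Gamma^{-20}\tau$.*

The idea is as follows. If a sample teaches little, then the gradient predicted by the posterior nearly satisfies (5). That inequality bounds its product with $X^*$ from one side, so the product cannot fluctuate much as $\gamma$ varies. By (7), the size of the fluctuation is governed by $\operatorname{tr}H^3$. Hölder's inequality then bounds $\operatorname{tr}H$, and this is where $n^{2/3}$ enters. But when $\operatorname{tr}H$ is small, (8) says that the predicted gradient violates (5) on average.

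**Proof:** Expectations are over the posterior and the independent vector $\gamma$. Suppose that $\mathbb E\Delta<\Gamma^{-20}\tau$. Put

$$\Theta=\max(\|H\|_3,\tau),\qquad B=(\Theta^3/\lambda)^{1/2}\ge v,\qquad \Xi=1+\max_j|A_j^T\gamma|.$$

Let $\mathcal G$ be the event that $\Delta\le\Gamma^{-10}\tau$ and $\Xi\le\log P$. It is determined by the sample. By Markov's inequality and the Gaussian tail bound,

$$\Pr(\mathcal G^c)\lesssim\Gamma^{-10}. \tag{13}$$

Define

$$W=\sum_j\hat w_jg_j\,\alpha_j^TX^*,\qquad M=\bar g'^TX-f^*.$$

Thus $W$ is the predicted fluctuation of $G^TX^*$. For every instance, $\mathbb E_\gamma W=0$.

*(i) The predicted gradient nearly satisfies (5).* We claim that

$$\|(W+M)^+\mathbf 1_{\mathcal G}\|_{L^2}\lesssim\Gamma^{-5}B. \tag{14}$$

The sample determines $G$ up to rounding, so $\|\mathbb E'G-G\|\le2P^{-20}$. Let $e=\sum_j(\hat w_j'-\hat w_j)g_j\sigma_jA_j$ and $\bar X=\mathbb E'X^*$. From (4) and (5),

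$$W+M\le|e^TZ|+|\bar g'^T(X^*-\bar X)|+|\bar g'^T(\bar X-X)|+P^{-10}. \tag{15}$$

On $\mathcal G$, inequality (9) and Lemma 2(b), with $U$ of rank one, give

$$\|H'\|\lesssim\Theta,\qquad\|K'\|\lesssim\Theta/\lambda.$$

By Lemma 1(b) and the Cauchy–Schwarz inequality,

$$\|e\|\lesssim\max_{\|y\|=1}\sum_j|\hat w_j'-\hat w_j|\,\kappa_j|A_j^Ty|\le\left(2Q\,\|H+H'\|\right)^{1/2}\lesssim\Gamma^{-5}\Theta.$$

Hence $\mathbb E'(e^TZ)^2\lesssim\Gamma^{-10}B^2$.

Next apply Lemma 2(a) with $y_0=0$ and $\|S^{1/2}y\|=\Gamma^{-5}$. It shows that the restriction of $\bar g'$ to the subspace $y_0=0$, normed by $\|S^{1/2}y\|$, has norm $\lesssim\Gamma^{-5}\Theta$. The vector $X^*-\bar X$ lies in this subspace, and the conditional covariance of $Z$ is at most $K'$. So the second term of (15) also has conditional second moment $\lesssim\Gamma^{-10}B^2$.

For the third term, take $y=t\bar X$ with $t=\Gamma^{-5}(\lambda/\Theta)^{1/2}$. Then $y_0=t\le\Gamma^{-5}$ and $\|S^{1/2}y\|\le t\|K'\|^{1/2}\lesssim\Gamma^{-5}$. By (3) and (10),

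$$\operatorname{tr}H'\lesssim\Gamma v\le Tv=\tau^2/\lambda\le\Theta^2/\lambda.$$

Lemma 2(a) now gives $|\bar g'^T(\bar X-X)|\lesssim\Gamma^{-10}\Theta/t=\Gamma^{-5}B$. This proves (14).

*(ii) A bound on $M$.* For every instance in the posterior, (3), (10) and Lemma 1(b) give

$$|\bar g^TX-f^*|\lesssim\Gamma v,\qquad|(G-\bar g)^TX|\le\sum_jw_j\sigma_j|g_ju_j|\lesssim\Xi^q\,\Gamma v.$$

By (6), $\|X\|\lesssim P^7$, so $|(\mathbb E'G-G)^TX|\le P^{-10}$. Since

$$M=\mathbb E'[(\bar g-G)^TX]+(\mathbb E'G-G)^TX+(G-\bar g)^TX+(\bar g^TX-f^*),$$

we get $|M|\lesssim\Xi^q\,\Gamma v$. Also $\mathbb E\,\Xi^{2q}\lesssim1$. Therefore

$$\|M\|_{L^2}\lesssim\Gamma v. \tag{16}$$

*(iii) The size of the fluctuation.* Let

$$H_1=\sum_j\hat w_j\sigma_j\chi_1(u_j)A_jA_j^T,\qquad \nu=\|H_1Z\|.$$

Then $\mathbb E_\gamma[W\gamma]=H_1Z$. By (6), $\sum_j\hat w_j\sigma_j\lesssim P^7$, so Lemma 1(c) gives

$$0\preceq H_1\preceq H\preceq\Gamma H_1+P^{-10}I.$$

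In particular, $\operatorname{tr}H_1^3\le\operatorname{tr}(H_1^2H)\le\|H_1\|_3^2\|H\|_3\le\Theta^3$. By (7),

$$2\lambda\,\mathbb E\nu^2=\operatorname{tr}(H_1^2H)-\operatorname{tr}(H_1^2E).$$

If $\Theta>\tau$, then $\|H_1\|_3\ge\Theta/(2\Gamma)$, because $\tau\ge P^{-4}$. Also $0\le\operatorname{tr}(H_1^2E)\le P^{-6}\Theta^3$. It follows that

$$\mathbb E\nu^2\le B^2,\qquad\text{and}\qquad\mathbb E\nu^2\gtrsim\Gamma^{-3}B^2\ \text{ if }\Theta>\tau. \tag{17}$$

To bound $W$, expand each $g(u_j,\cdot)$ in orthonormal Hermite polynomials, with coefficients $g_{jl}$ for $l\ge1$. Then

$$\mathbb E[g_ig_j]=\sum_lg_{il}g_{jl}(A_i^TA_j)^l,\qquad\sum_lg_{jl}^2\lesssim\chi(u_j)^2.$$

The terms with $l=1$ contribute $\nu^2$ to $\mathbb E_\gamma W^2$. For $l\ge2$, use $|A_i^TA_j|^l\le(A_i^TA_j)^2$. With $\mu_j=\hat w_j\kappa_j$, this gives

$$\mathbb E_\gamma W^2-\nu^2\lesssim\sum_{i,j}\mu_i\mu_j|A_i^TZ|\,|A_j^TZ|\,(A_i^TA_j)^2\le\sum_j\mu_j(A_j^TZ)^2A_j^THA_j.$$

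Since $2\lambda K\preceq H$, the expectation of the last sum is at most

$$\frac1{2\lambda}\sum_j\mu_j(A_j^THA_j)^2\le\frac1{2\lambda}\sum_j\mu_jA_j^TH^2A_j=\frac{\operatorname{tr}H^3}{2\lambda}.$$

Consequently,

$$\|W\|_{L^2}\lesssim B. \tag{18}$$

We also need to know that $\nu$ is not concentrated on $\mathcal G^c$. Lemma 2(b) with $U=H_1^2/\Theta^2$ gives $\lambda\,\mathbb E'\nu^2\lesssim\Theta^2\Delta+\Theta^3$. Multiply by $\mathbf 1_{\mathcal G^c}$, take expectations, and use (13). The result is

$$\|\nu\mathbf 1_{\mathcal G^c}\|_{L^2}\lesssim\Gamma^{-5}B. \tag{19}$$

*(iv) The trace of $H$ is small.* For each instance there is a unit vector $y$ with $\nu=\mathbb E_\gamma[W\,y^T\gamma]$. Split this expectation at $|y^T\gamma|=\log P$. Since $\mathbb E_\gamma|W|=2\mathbb E_\gamma W^+$,

$$\nu\le2\log P\ \mathbb E_\gamma W^++P^{-1}(\mathbb E_\gamma W^2)^{1/2}.$$

Multiply by $\nu$ and average over the posterior. On $\mathcal G$, use $W^+\le(W+M)^++|M|$. By (14) and (16)–(19),

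$$\begin{aligned}
\mathbb E\nu^2&\lesssim\|\nu\|_{L^2}\|W^+\mathbf 1_{\mathcal G}\|_{L^2}+\|\nu\mathbf 1_{\mathcal G^c}\|_{L^2}\|W\|_{L^2}+P^{-1}B^2\\
&\lesssim\Gamma vB+\Gamma^{-5}B^2.
\end{aligned}$$

If $\Theta>\tau$, comparison with (17) gives $B\lesssim\Gamma^4v$. If $\Theta=\tau$, then $B=v$. In both cases,

$$B\lesssim\Gamma^4v,\qquad\Theta=\tau(B/v)^{2/3}\lesssim\Gamma^{8/3}\tau.$$

By Hölder's inequality, $\operatorname{tr}H\le(n+1)^{2/3}\Theta\lesssim\Gamma^{-1/3}v$. Hence $\operatorname{tr}H\le v/10$.

*(v) The contradiction.* By (8) and (10),

$$\mathbb E[W+M]=V-\tfrac32\operatorname{tr}H\ge v/3.$$

On the other hand, (13), (14), (16) and (18) give

$$\mathbb E[W+M]\le\|(W+M)^+\mathbf 1_{\mathcal G}\|_{L^2}+\Pr(\mathcal G^c)^{1/2}\|W+M\|_{L^2}\lesssim\Gamma^{-5}(B+\Gamma v)\lesssim\Gamma^{-1}v.$$

These two bounds are incompatible. □

### 3.6 Convergence

**Proof of Theorem 1:** We first bound the probability of failure at one level.

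Consider a test in Step 2. Let $\pi$ be the conditional probability of the answer yes, and let $V^{\rm new}$ be the value of $V$ after the answer. Then

$$V=\mathbb EJ(\xi)\ge\pi\Gamma v+\mathbb E[V^{\rm new}\mathbf 1_{\rm no}].$$

Samples do not increase $V$ in expectation, and the level starts with $V\le v$. Summing over the tests shows that failure in Step 2 has probability at most $1/\Gamma$.

By Proposition 3, each sample has conditional expected progress at least $\Gamma^{-20}\tau$. By Proposition 2, the expected number of samples at the level is therefore $\lesssim\Gamma^{20}T$. Hence failure in Step 4 has probability $\lesssim1/\Gamma$.

There are $O(\log P)$ levels, so the total probability of failure is at most $1/10$. A run that does not fail ends with $V\le P^{-3}$. By Markov's inequality, its output then satisfies $h(X)-f^*\le P^{-2}$, except with probability $1/P$.

By (6), the output lies in a fixed bounded set. Round it to a grid of mesh $P^{-3}$. The error for the original function is then at most $4P^{-2}\le\epsilon$. The number of evaluations is

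$$O(N\log^2P)\le\Gamma^{25}n^{2/3}=P^{500/q}n^{2/3}\le P^\eta n^{2/3}.$$

It remains to remove the prior distribution. There are finitely many cells, rounded answers and rounded outputs. So there are finitely many deterministic strategies making at most this many evaluations. Identify two instances when the same strategies succeed on them. This gives a finite zero-sum game.

We have shown that, against every distribution of instances, some randomized strategy succeeds with probability at least $2/3$. By von Neumann's minimax theorem, a single randomized strategy does so on every instance. □

## 4 Applications

### 4.1 The Constrained Case

Consider minimizing $c^Tx$ subject to $a_i^Tx\ge b_i$ for $i\in I$. Here $I$ is an unknown subset of a known list, and the optimal value $z^*$ is finite. The penalty function

$$f_\rho(x)=\rho\,c^Tx+\sum_{i\in I}\max(0,b_i-a_i^Tx)$$

has the form (1), whether or not the linear program is degenerate. Theorem 1 therefore applies to it, with the appropriate $L$ and $R$.

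Take $\rho>0$ small enough that the penalty with parameter $2\rho$ is exact, that is, $\min f_{2\rho}=2\rho z^*$. If $x$ minimizes $f_\rho$ to within $\epsilon$, then $c^Tx\le z^*+\epsilon/\rho$. Its total constraint violation is $2f_\rho(x)-f_{2\rho}(x)\le2\epsilon$.

### 4.2 Minimum Cuts

A *cut query* to a directed graph returns the total capacity $\operatorname{cut}(U)$ of the arcs leaving a chosen set $U$ of vertices.

For undirected graphs with unit capacities, Rubinstein, Schramm and Weinberg [16] find a minimum $s$–$t$ cut with $\tilde O(n^{5/3})$ queries. Jiang, Nanongkai and Vaichenker [12] improve this to $\tilde O(n^{8/5})$. For directed graphs with capacities, general submodular minimization gives $O(n^2\log n)$ queries [11].

**Corollary 1** *Fix $k$ and $\eta>0$. In a directed graph with $n$ vertices and nonnegative integer capacities at most $n^k$, a minimum $s$–$t$ cut can be found with probability at least $2/3$ using $O(n^{5/3+\eta})$ cut queries.*

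**Proof:** For the function (2), the quantities $m$, $L$ and $R$ are polynomial in $n$. A cell orders the vertices as $i_1,\dots,i_n$ by decreasing coordinate. With $U_l=\{i_1,\dots,i_l\}$, the piece on this cell is

$$\sum_lx_{i_l}\left(\operatorname{cut}(U_l)-\operatorname{cut}(U_{l-1})\right).$$

So one evaluation costs at most $n$ queries.

Apply Theorem 1 with $\epsilon=1/2$ and a sufficiently small exponent. The point it returns satisfies

$$\int_0^1\operatorname{cut}(\{i:x_i>\theta\})\,d\theta\le f(x)\le\min f+\tfrac12.$$

Each set in the integral is an $s$–$t$ cut of integer capacity, so one of them is a minimum cut. At most $n$ further queries identify it. □

## 5 Lower Bounds

### 5.1 The Non-Decomposable Case

Decomposability cannot be dropped from Theorem 1. The Lovász extension of a submodular function is convex and piecewise linear, with the known ridges $x_i=x_j$. These ridges are degenerate, and the extension need not be decomposable. Chakrabarty, Lee, Sidford and Wong [5] prove that minimizing it over the unit cube can require $\Omega(n)$ subgradient evaluations.

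### 5.2 The Decomposable Case

Some power of $n$ is needed even for decomposable functions. We encode pointer chasing in (1) and use the information argument of Nisan and Wigderson [15].

**Theorem 2 (Lower Bound)** *For arbitrarily large $n$, there are families of problems satisfying the hypotheses of Theorem 1, with $m$ and $LR/\epsilon$ bounded by a fixed polynomial in $n$, on which every randomized algorithm with success probability $2/3$ needs $\Omega((n/\log n)^{1/3})$ evaluations.*

**Proof:** Let $k$ be large and let $\mathcal U=\{1,\dots,k^6\}$. By Hoeffding's inequality, for some $d=O(k^2\log k)$ there are vectors $z_u\in\{-1,1\}^d$, $u\in\mathcal U$, such that $|z_u^Tz_{u'}|\le d/(3k)$ whenever $u\ne u'$.

The variables are $x^1,\dots,x^k\in\mathbb R^d$, so $n=kd$. Put $x^0=z_1$ and $\ell_t(u)=1-z_u^Tx^t/d$. For maps $\pi_1,\dots,\pi_k:\mathcal U\to\mathcal U$, let

$$f(x)=\sum_{t=1}^k\sum_{u\in\mathcal U}\Big(\ell_t(\pi_t(u))-(1+\tfrac1k)\,\ell_{t-1}(u)\Big)^++\sum_{i=1}^d(|x_i^k|-1)^+.$$

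List a ridge for every possible triple $(t,u,\pi_t(u))$, together with the ridges $x_i^k=\pm1$. Then $m$, $L$ and $R$ are polynomial in $k$.

Let $u_0=1$ and $u_t=\pi_t(u_{t-1})$. Since $1+\frac1{3k}\le(1+\frac1k)(1-\frac1{3k})$, the point with $x^t=z_{u_t}$ has $f=0$.

Conversely, suppose that $f(x)\le1/20$. Following the terms with $u=u_{t-1}$ gives $\ell_k(u_k)\le e/20$. Hence

$$\|x^k-z_{u_k}\|_1\le d\,\ell_k(u_k)+2\sum_i(|x_i^k|-1)^+<d/4.$$

Distinct vectors $z_u$ are at $l_1$ distance at least $2d/3$, so $x$ determines $u_k$.

Choose the maps independently and uniformly. It suffices to consider deterministic algorithms. At each evaluation, reveal separately the contribution of each $\pi_t$ to the affine piece. This contribution is described by $2d+1$ integers of absolute value at most $k^6$, hence by $b=O(k^2\log^2k)$ bits. Given the transcript, the maps remain independent. After at most $k$ evaluations, the transcript holds at most $kb$ bits of information about each map.

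Let $\epsilon_r$ be the expected total variation distance between the uniform law and the law of $u_{r+1}$ given $r$ evaluations. Then $\epsilon_0=0$.

After $r+1$ evaluations, let $d_u$ be the corresponding distance for $\pi_{r+2}(u)$. The entries of $\pi_{r+2}$ were initially independent. By Pinsker's inequality, the expected average of $d_u$ over $u$ is therefore at most $(kb/k^6)^{1/2}$. Given the first $r$ evaluations, the vector $(d_u)$ depends only on $\pi_{r+2}$, so it is independent of $u_{r+1}$. Thus

$$\epsilon_{r+1}\le\mathbb E\,d_{u_{r+1}}\le\epsilon_r+(kb/k^6)^{1/2}.$$

It follows that $\epsilon_{k-1}=O(k^{-1/2}\log k)$. With fewer than $k$ evaluations, the probability of identifying $u_k$ tends to zero. □

## 6 Conclusions

The decomposition of Conn and Mongeau has a consequence for global complexity. For convex decomposable functions with polynomially many known ridges and polynomial $LR/\epsilon$, the worst-case number of evaluations lies between $n^{1/3-o(1)}$ and $n^{2/3+o(1)}$. Without decomposability it is at least linear in $n$.

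Several questions remain. The exact exponent is open. Our upper bound grows like an arbitrarily small power of $1/\epsilon$, and we have not obtained logarithmic dependence. The algorithm comes from the minimax theorem, and we do not know how to attain its bound in polynomial time. Finally, the proof uses convexity in an essential way, so it does not cover the non-convex and discontinuous functions treated in [6].
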